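# BOUNDS ON THE TOTAL MOVEMENT OF THE CENTRAL TRAJECTORY UNDER DATA PERTURBATIONS OF GIVEN RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the central solution of a semidefinite program travels when the barrier parameter $\mu$ is fixed and the data $d=(A,b,C)$ move along a segment no longer than a third of the distance to ill-posedness. The perturbation theorem of Nunez and Freund bounds the distance traveled by $\mu^{-2}$, up to factors polynomial in the dimension and in Renegar's condition number. We show that the best exponent depends on the rank $r$ of the change in $A$. Count the successive occasions on which the solution changes by a factor of two, and let $\theta_r$ be the best exponent of $1/\mu$ in a bound of this kind on the count. Then
$$\theta_0=\tfrac12,\qquad 0.52<\theta_1\le\tfrac23,\qquad 1-O(r^{-1/3})\le\theta_r\le 1-\tfrac1{r+2}.$$
For arc length we prove the same lower bounds and the upper exponent $1-1/(2r+2)$. Without a restriction on the rank, both exponents are exactly $1$. The lower bounds come from linear programs, one for each $\mu$, whose dimension and condition number are $O(\ln(1/\mu))$. For linear programs this order of dimension is necessary. The exact value of $\theta_r$ for finite $r\ge1$ remains open.

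**Key words.** semidefinite programming, central trajectory, parametric optimization, condition numbers, lower bounds

**AMS subject classifications.** 90C22, 90C31, 90C51

## 1. Introduction.

Consider the semidefinite program $P(d):\min\{C\bullet X: AX=b,\ X\succeq0\}$ with data $d=(A,b,C)$, and let $X(d,\mu)$ be the point of its central trajectory with barrier parameter $\mu$. Nunez and Freund [14, Theorem 3.3] proved that $X(d,\mu)$ is locally Lipschitz in $d$. Their constant is of order $\mu^{-2}$ and is polynomial in the dimensions and in Renegar's condition number $\mathcal C(d)$. Integrating it bounds the length of the curve
$$t\mapsto X(d+t\Delta d,\mu),\qquad 0\le t\le1,$$
which is the curve one must follow to maintain a central solution while the data drift. We ask how far this integrated bound can be improved.

An example with a large derivative at one point does not answer the question, because the fast motion may be brief. The issue is whether a small, well-conditioned program can sustain fast motion along a whole segment of data. The answer turns out to depend on the rank $r$ of $\Delta A$, a quantity that plays no role in [14].

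In Theorem 3.1, we show that the solution changes by a factor of two at most $O(\mu^{-(r+1)/(r+2)})$ times, and we give a similar bound on the length. Thus a square-root bound holds when only $b$ and $C$ move, and every fixed rank gives a power of $1/\mu$ below the first.

In Theorem 3.2, our main result, we construct examples in the other direction. The square root is optimal for $r=0$, it already fails for $r=1$, and the exponent tends to $1$ with $r$. The examples are linear programs whose dimension and condition number are logarithmic in $1/\mu$, so no polynomial in these quantities can absorb their behavior. In these examples every choice of solutions within $n\mu$ of optimality is forced to move in the same way. In Theorem 3.3, we show that linear programs of smaller order of dimension cannot do this.

The upper bounds rest on an identity that expresses the divergence between two central solutions through a skew-symmetric form in $2r$ variables and one further scalar. The identity implies that, in $\Re^{2r+1}$, a hyperplane through each point of the curve separates its past from its future. For the lower bounds we reverse the reasoning. We find long sequences with a robust version of this separation property, and we turn any such sequence into a family of small parametric linear programs.

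**Literature review.** The condition number is due to Renegar [15]. Nunez and Freund applied it to the central trajectory in [13] for linear programming and in [14] for semidefinite programming, where they leave the tightness of their bounds open. For linear programs, Yıldırım and Wright [17] show that a nearly central point can be repaired after a perturbation of size proportional to $\mu$. This corresponds to order $1/\mu$ stages along a segment. Sturm and Zhang [16] prove that the derivative with respect to $b$ stays bounded as $\mu\to0$ at a fixed strictly complementary instance. Harish [7] bounds the sensitivity to $b$ in the local norm for second-order cone programs. All of these are local results.

Parametric linear programs can have exponentially many breakpoints, as shown by Murty [12]. Approximate solution paths are much shorter. Mairal and Yu [10] and Giesen et al. [6] obtain $O(\epsilon^{-1/2})$ pieces for the Lasso and for objectives concave in the parameter, respectively, and [6] gives a matching lower bound. Our case $r=0$ is the counterpart of these results for central solutions. Its lower bound is also what one would expect from the small polyhedral approximations of the disk by Ben-Tal and Nemirovski [4]. We know of no earlier rank-dependent bounds, and of no earlier small, well-conditioned examples that exceed the square root. The winding trajectories of Allamigeon et al. [1] concern the different situation in which $\mu$ varies and the data are fixed.

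Several ideas are borrowed from other subjects. Proposition 4.2 is a cap-volume argument of the kind used in approximating convex bodies [5]. Proposition 5.3 was suggested by the result of Antonelli and Young [3] that vertical curves in the Heisenberg group can have Hausdorff dimension greater than two. A self-affine substitution like the one in section 5 is used for point–line configurations by Logunov and Zakharov [9]. Proposition 5.4 uses the known low-rank approximation of the greater-than matrix by random projection; see [2].

## 2. Notation, definitions, and preliminaries.

**2.1. Data and condition number.** We use the setting of [14]. The space $\mathcal S_n$ of symmetric $n\times n$ matrices carries the trace inner product $\bullet$ and the Frobenius norm. Vectors carry the Euclidean norm unless another is indicated. A data instance $d=(A,b,C)$ consists of an operator $AX=(A_1\bullet X,\dots,A_m\bullet X)^T$, a vector $b\in\Re^m$, and a matrix $C\in\mathcal S_n$. Its norm is $\|d\|=\max\{\|A\|,\|b\|,\|C\|\}$, where $\|A\|$ is the operator norm. We call $d$ *diagonal* if $C$ and all $A_i$ are diagonal. Diagonal instances are linear programs.

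Let $\mathcal F$ be the set of instances for which both $P(d)$ and its dual $\max\{b^Ty: C-A^T[y]\succeq0\}$ are feasible. For $d\in\mathrm{Int}(\mathcal F)$, let $\rho(d)$ be the distance from $d$ to the boundary of $\mathcal F$, and put
$$\mathcal C(d):=\frac{\|d\|}{\rho(d)}\ge1,\qquad \mathcal K(d,\mu):=\mathcal C(d)^2+\frac{\mu n}{\rho(d)}.$$
The distance $\rho(d)$ allows nondiagonal perturbations even when $d$ is diagonal. For $\mu>0$, the central solution is the unique solution of
$$AX=b,\qquad A^T[y]+S=C,\qquad XS=\mu I,\qquad X\succ0. \tag{1}$$
Its duality gap is $n\mu$. If $d$ is diagonal, then so are $S$ and $X=\mu S^{-1}$.

**PROPOSITION 2.1.** *Let $0<\epsilon\le1\le R$. Suppose that $\|A^T[y]\|\ge\epsilon\|y\|$ for all $y$, and that there are $X^\circ,y^\circ$ of norm at most $R$ with $AX^\circ=b$, $X^\circ\succeq\epsilon I$, and $C-A^T[y^\circ]\succeq\epsilon I$. Then $d\in\mathrm{Int}(\mathcal F)$ and $\rho(d)\ge\epsilon^2/(4R)$.*

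*Proof.* Perturb $d$ by at most $\epsilon^2/(4R)$. The least singular value of the new operator is at least $\epsilon/2$, and the residual of $X^\circ$ is at most $\epsilon^2/2$. A correction of norm at most $\epsilon$ therefore makes $X^\circ$ feasible again. The dual slack at $y^\circ$ changes by at most $\epsilon^2/2$, so $y^\circ$ remains feasible. ∎

**2.2. Segments of data.** A pair $(d,\Delta d)$, with $\Delta d=(\Delta A,\Delta b,\Delta C)$, is an *admissible segment* if $d\in\mathrm{Int}(\mathcal F)$ and $0<\|\Delta d\|\le\rho(d)/3$. This is the range of perturbations allowed in [14, Theorem 3.3]. The *rank* of the segment is the rank of the linear map $\Delta A:\mathcal S_n\to\Re^m$. The segment is *diagonal* if both $d$ and $\Delta d$ are.

Write $d_t=(A_t,b_t,C_t):=d+t\Delta d$, and let $(X_t,y_t,S_t)$ solve (1) for $d_t$. By the implicit function theorem, this solution is analytic in $t$ on a neighborhood of $[0,1]$. We abbreviate $\mathcal K:=\mathcal K(d,\mu)$. The following facts are contained in Corollary 4.1 of [14], its proof, and Proposition 5.2 of [14].

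**PROPOSITION 2.2.** *On an admissible segment, for $0\le t\le1$,*
$$\rho(d_t)\ge\tfrac23\rho(d),\qquad \mathcal C(d_t)\le2\mathcal C(d),\qquad \|X_t\|\le4\mathcal K,\qquad \|y_t\|\le4\mathcal K,$$
*and $\|A_t^T[y]\|\ge\rho(d_t)\|y\|$ for all $y$.*

Since $S_t=C_t-A_t^T[y_t]$, it follows that
$$\|S_t\|\le5\mathcal K\|d_t\|\le7\mathcal K\|d\|. \tag{2}$$

**2.3. Measures of movement.** Two positive definite matrices $X,X'$ are *far apart* if $X^{-1}X'$ has an eigenvalue outside the open interval $(\frac12,2)$. Let $\nu=\nu(d,\Delta d,\mu)$ be the largest $N$ for which there are times $0\le t_0<\dots<t_N\le1$ such that $X_{t_{i-1}}$ and $X_{t_i}$ are far apart for every $i$. A greedy choice shows that $\nu+1$ stored solutions approximate every $X_t$ within a factor of two.

The speed and the length in the local norm of the barrier are
$$\sigma(t):=\|X_t^{-1/2}\dot X_tX_t^{-1/2}\|,\qquad \ell=\ell(d,\Delta d,\mu):=\int_0^1\sigma(t)\,dt.$$
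For every $u\ne0$ we have $|\frac{d}{dt}\ln(u^TX_tu)|\le\sigma(t)$. Also $\|\dot X_t\|\le\|X_t\|\sigma(t)$. Hence
$$\nu\ln2\le\ell,\qquad \int_0^1\|\dot X_t\|\,dt\le4\mathcal K\ell. \tag{3}$$

## 3. Statement of main results.

We begin with the upper bounds. They involve the dimensions only through $\mathcal K(d,\mu)$, and they need neither nondegeneracy nor strict complementarity.

**THEOREM 3.1.** *For every admissible segment of rank at most $r$ and every $\mu>0$,*
$$\nu\le\left(\frac{2304\,\|\Delta d\|\,\mathcal K(d,\mu)^2}{\mu}\right)^{1-\frac1{r+2}}, \tag{4}$$
$$\ell\le\left(1+\frac{2304\,\|\Delta d\|\,\mathcal K(d,\mu)^3}{\mu}\right)^{1-\frac1{2r+2}}. \tag{5}$$

The proof is given in section 4. The next theorem limits any further improvement.

**THEOREM 3.2.** *There is an absolute constant $c_0$ with the following property. Let the integer $r$ and the number $\theta>0$ satisfy one of these conditions:*

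(i) $r=0$ *and* $\theta<1/2$;

(ii) $r=1$ *and* $\theta<\ln150/\ln15000=0.521\ldots$;

(iii) $r\ge1$ *and* $\theta<1-c_0r^{-1/3}$.

*Then there is $c=c(r,\theta)$ such that, for every sufficiently small $\mu>0$, some diagonal admissible segment of rank at most $r$ has the following two properties.*

1. *The numbers $n$, $\mathcal C(d)$, and $\|d\|$ lie between $1$ and $c\ln(1/\mu)$.*
2. *There are times $0\le t_0<\dots<t_N\le1$, with $N\ge\mu^{-\theta}$, such that for every $i$ the matrices $X_{t_{i-1}}$ and $X_{t_i}$ are far apart and $\|X_{t_i}-X_{t_{i-1}}\|\ge1/c$.*

*Property 2 persists if each $X_t$ is replaced by any positive definite feasible solution of $P(d_t)$ whose objective value is within $n\mu$ of the optimum.*

Theorem 3.2 is proved in section 5.

To compare the two theorems, let $\theta_r$ be the infimum of the numbers $\theta\ge0$ for which there is a polynomial $Q$ such that
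$$\nu\le Q(n,\mathcal C(d))\,(\|d\|/\mu)^{\theta}$$
for all admissible segments of rank at most $r$ and all $0<\mu\le\|d\|$. Define $\theta_\infty$ in the same way without a restriction on the rank. In this range of $\mu$ we have $\mathcal K\le\mathcal C(d)^2+n\mathcal C(d)$. On the examples of Theorem 3.2, the factor $Q(n,\mathcal C(d))\|d\|^\theta$ is at most a power of $\ln(1/\mu)$. Together with (3), this gives the following corollary.

**COROLLARY 3.1.** *We have $\theta_0=1/2$, $\ 0.52<\theta_1\le2/3$, $\ \theta_\infty=1$, and*
$$1-c_0r^{-1/3}\le\theta_r\le1-\frac1{r+2}\qquad(r\ge1).$$
*If $\nu$ is replaced by $\ell$ or by Euclidean length, the same statements hold with the upper bounds $3/4$ and $1-1/(2r+2)$ in place of $2/3$ and $1-1/(r+2)$.*

Thus every finite positive rank has an exponent strictly between $1/2$ and $1$. We have not determined these exponents, nor the exact order of $1-\theta_r$.

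The examples of Theorem 3.2 grow as $\mu$ decreases. For linear programs this cannot be avoided.

**THEOREM 3.3.** *For every diagonal admissible segment and every $\mu>0$,*
$$\ell\le2n\,27^n\ln\left(\frac{28\,\|d\|\,\mathcal K(d,\mu)^2}{\mu}\right).$$

Consequently, if $\theta>0$ is fixed and $\|d\|$ and $\mathcal K$ are at most polynomial in $1/\mu$, then $\nu\ge\mu^{-\theta}$ requires $n=\Omega(\ln(1/\mu))$ on a diagonal segment. The proof is in section 4.

The restriction to diagonal data in Theorem 3.3 is needed. Take $n=2$, the single constraint $\mathrm{trace}(X)=1$, and
$$C_t=\begin{pmatrix}1&\epsilon t\\ \epsilon t&-1\end{pmatrix},$$
with $\epsilon>0$ fixed and small enough for admissibility. The eigenvalues of $S_t$ differ by at least $2$. So $X_t$ has one eigenvalue at most $\mu/2$ and one at least $1/2$. Its eigenvectors are those of $C_t$, which turn through the angle $\frac12\arctan(\epsilon t)$. Hence $X_s$ and $X_t$ are far apart once $|t-s|$ exceeds a constant multiple of $\sqrt\mu$. For $r=0$, this one fixed segment therefore attains the order $\mu^{-1/2}$ in (4) and (5).

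## 4. Proof of upper bounds on the movement.

Fix an admissible segment of rank at most $r$. By the singular value decomposition, $\Delta A=UW$ with $W:\mathcal S_n\to\Re^r$ and $U:\Re^r\to\Re^m$, both of norm at most $\|\Delta d\|^{1/2}$. Put
$$v_t:=(WX_t,\,U^Ty_t)\in\Re^{2r},\qquad z_t:=\Delta b^Ty_t-\Delta C\bullet X_t.$$
Let $\omega((p,q),(p',q')):=q^Tp'-q'^Tp$. This form is skew-symmetric and satisfies $|\omega(v,v')|\le\|v\|\|v'\|$. Define
$$\Omega(s,t):=z_t-z_s+\omega(v_s,v_t).$$
With $\Lambda:=32\|\Delta d\|\mathcal K^2$, Proposition 2.2 gives
$$\|v_t\|^2\le\Lambda,\qquad |z_t|\le\Lambda. \tag{6}$$

**PROPOSITION 4.1.** *If $\kappa_1,\dots,\kappa_n$ are the eigenvalues of $X_s^{-1}X_t$, then*
$$(t-s)\,\Omega(s,t)=\mu\sum_{i=1}^n\frac{(\kappa_i-1)^2}{\kappa_i}. \tag{7}$$
*In particular, $\Omega(s,t)\ge0$ for $s\le t$, and*
$$\mu\sigma(t)^2=\dot z_t+\omega(v_t,\dot v_t). \tag{8}$$

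*Proof.* Since $S_t=\mu X_t^{-1}$, the right side of (7) equals
$$X_s\bullet S_t+X_t\bullet S_s-X_s\bullet S_s-X_t\bullet S_t.$$
By (1), for all $s$ and $t$,
$$X_s\bullet S_t=C_t\bullet X_s-y_t^Tb_s-(t-s)\,y_t^T\Delta AX_s.$$
Substituting this in each of the four terms gives
$$(t-s)\left[\Delta C\bullet(X_s-X_t)+\Delta b^T(y_t-y_s)+y_s^T\Delta AX_t-y_t^T\Delta AX_s\right],$$
which is the left side of (7). Finally,
$$\sum_i(\kappa_i-1)^2=\|X_s^{-1/2}(X_t-X_s)X_s^{-1/2}\|^2.$$
Dividing (7) by $(t-s)^2$ and letting $t\to s$ yields (8). ∎

**PROPOSITION 4.2.** *For all $0\le t_0\le\dots\le t_N\le1$,*
$$\sum_{i=1}^N\Omega(t_{i-1},t_i)\le36\,\Lambda\,N^{r/(r+1)}.$$

*Proof.* For $r=0$ the sum telescopes and is at most $2\Lambda$. Let $r\ge1$. Put
$$u_i:=v_{t_i}/\sqrt\Lambda,\qquad \zeta_i:=z_{t_i}/\Lambda,\qquad e_i:=\Omega(t_{i-1},t_i)/\Lambda.$$
By (6) and Proposition 4.1, $\|u_i\|\le1$, $|\zeta_i|\le1$, and $0\le e_i\le3$. Consider the functions
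$$f_i(x):=\min_{j\ge i}\left(\zeta_j+\|x-u_j\|^2\right),\qquad x\in\Re^{2r}.$$
They are nondecreasing in $i$, and $-1\le f_i\le17$ on the ball $\|x\|\le3$.

Fix $i\ge1$. The affine function $L(u):=\zeta_i-\omega(u_i,u)$ has a gradient $g$ with $\|g\|\le1$. Proposition 4.1 gives $\zeta_j\ge L(u_j)$ for $j\ge i$, and skew-symmetry gives $\zeta_{i-1}=L(u_{i-1})-e_i$. For all $u$ and $x$,
$$L(u)+\|x-u\|^2=L(x)-\tfrac14\|g\|^2+\|x-u-\tfrac12g\|^2.$$
Taking $u=u_j$ for $j\ge i$ shows that $f_i(x)\ge L(x)-\frac14\|g\|^2$. Taking $u=u_{i-1}$ then shows that
$$f_i(x)-f_{i-1}(x)\ge e_i-\|x-u_{i-1}-\tfrac12g\|^2.$$
Thus $f_i-f_{i-1}\ge e_i/2$ on a ball of radius $(e_i/2)^{1/2}$, and this ball is contained in $\|x\|\le3$.

Sum over $i$, integrate over $\|x\|\le3$, and divide by the volume of the unit ball. This gives $\sum_i(e_i/2)^{r+1}\le18\cdot9^r$, and so $\sum_ie_i^{r+1}\le36^{r+1}$. Hölder's inequality completes the proof. ∎

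*Proof of Theorem 3.1.* Suppose that the solutions at consecutive times $t_0<\dots<t_N$ are far apart. By (7), $(t_i-t_{i-1})\,\Omega(t_{i-1},t_i)\ge\mu/2$ for each $i$. The Cauchy–Schwarz inequality and Proposition 4.2 give
$$\frac{\mu N^2}{2}\le\sum_i(t_i-t_{i-1})\sum_i\Omega(t_{i-1},t_i)\le36\Lambda N^{r/(r+1)}.$$
Hence $N^{(r+2)/(r+1)}\le72\Lambda/\mu$, which is (4).

For (5) we may assume that $\ell\ge1$. Put $\Gamma:=\|\Delta d\|\mathcal K^3/\mu$, and let $V$ be the Euclidean length of the curve $v_t$. We first bound $V$ in terms of $\ell$. Differentiating (1) gives $\|\dot S_t\|\le\|S_t\|\sigma(t)$ and
$$A_t^T[\dot y_t]=\Delta C-\Delta A^T[y_t]-\dot S_t.$$
By Proposition 2.2 and (2),
$$\|\dot y_t\|\le\frac{5\mathcal K\left(\|\Delta d\|+\|d_t\|\sigma(t)\right)}{\rho(d_t)}\le\tfrac52\mathcal K+10\,\mathcal K\,\mathcal C(d)\,\sigma(t).$$
Since also $\|\dot X_t\|\le4\mathcal K\sigma(t)$ and $\ell\ge1$, we get $V\le17\|\Delta d\|^{1/2}\mathcal K\,\mathcal C(d)\,\ell$. Using $\mathcal C(d)^2\le\mathcal K$, we conclude that $V^2\le289\,\mu\Gamma\ell^2$.

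Now take $N:=\lceil289\Gamma\rceil$, and divide $[0,1]$ into $N$ intervals on each of which $v_t$ has length $V/N$. On such an interval $[s,t]$, equation (8) gives
$$\mu\int_s^t\sigma(\tau)^2\,d\tau=\Omega(s,t)+\int_s^t\omega(v_\tau-v_s,\dot v_\tau)\,d\tau\le\Omega(s,t)+\frac{V^2}{2N^2}.$$
Summing, and using $\ell^2\le\int_0^1\sigma^2$ and Proposition 4.2, we obtain
$$\mu\ell^2\le36\Lambda N^{r/(r+1)}+\frac{V^2}{2N}\le1152\,\mu\Gamma N^{r/(r+1)}+\frac{\mu\ell^2}{2}.$$
Therefore $\ell^2\le2304\,\Gamma\,(1+289\Gamma)^{r/(r+1)}$, which implies (5). ∎

*Proof of Theorem 3.3.* Let $x(t)$ and $s(t)$ be the diagonals of $X_t$ and $S_t$. By Proposition 2.2 and (2),
$$\frac{\mu}{7\mathcal K\|d\|}\le x_i(t)\le4\mathcal K.$$
Since $A$ is onto and has diagonal data, $m\le n$.

Fix an index $i$ for which $x_i(t)$ is not constant, and fix a number $a$. The equations in (1), together with $x_i=a$, have degree at most two in the at most $3n+1$ unknowns $(x,y,s,t)$. Each $t\in[0,1]$ with $x_i(t)=a$ gives an isolated real solution. Indeed, nearby solutions are positive and hence central, and $x_i(t)$ is analytic and not constant.

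By Milnor's theorem [11], a real variety in $\Re^e$ defined by equations of degree at most two has at most $2\cdot3^{e-1}$ components. So $x_i$ takes each value at most $2\cdot27^n$ times. The total variation of $\ln x_i$ is therefore at most $2\cdot27^n\ln(28\|d\|\mathcal K^2/\mu)$. The theorem follows from $\sigma\le\sum_i|\dot x_i|/x_i$. ∎

## 5. Proof of lower bounds on the movement.

We first define the finite configurations from which the examples are built. Propositions 5.1 and 5.2 convert any such configuration into linear programs. Propositions 5.3 and 5.4 supply the configurations.

Let $B\ge2$ be an integer and let $0<\gamma\le1$. An *$(r,B,\gamma)$-chain* consists of a norm $|\cdot|$ on $\Re^r$, with dual norm $|\cdot|_*$, and triples
$$(p_i,q_i,\alpha_i)\in\Re^r\times\Re^r\times\Re,\qquad i=0,\dots,B-1,$$
subject to two requirements. First, $|p_i|,|q_i|_*,|\alpha_i|\le1$. Second, the numbers
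$$h(i,j):=\alpha_j-\alpha_i-q_j^T(p_j-p_i)$$
satisfy
$$\mathrm{sign}(j-i)\,h(i,j)\ge\gamma^2+\gamma\left(|p_j-p_i|+|q_j-q_i|_*\right)\qquad(i\ne j). \tag{9}$$
Geometrically, the hyperplane of slope $q_j$ through $(p_j,\alpha_j)$ separates the earlier points from the later ones with a margin.

Fix a chain and set
$$\delta:=\frac{\gamma}{10},\qquad \beta:=\frac1{12B},\qquad \lambda:=\beta\delta^2=\frac{\gamma^2}{1200B}.$$
For $P=(P_0,p,\alpha)\in\Re\times\Re^r\times\Re$, put $|P|:=\max\{|P_0|,|p|,|\alpha|\}$ and define the linear maps
$$G_iP:=\left(P_0,\ \ P_0p_i+\delta p,\ \ P_0\alpha_i+\delta q_i^Tp+\delta^2\alpha\right).$$

We extend the chain to words $w$ in the letters $0,\dots,B-1$. For the empty word, let $P_\emptyset=(1,0,0)$, $q_\emptyset=0$, and $\tau_\emptyset=0$. Then let
$$P_{iw}:=G_iP_w,\qquad q_{iw}:=q_i+\delta q_w,\qquad \tau_{iw}:=i/B+\beta\tau_w.$$
Write $P_w=(1,p_w,\alpha_w)$. On one-letter words this agrees with the given chain. By induction, $|P_w|\le2$, $|q_w|_*\le2$, and $0\le\tau_w<1$. Among words of equal length, $\tau_w$ is strictly increasing in the lexicographic order.

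Define the linear functionals
$$H_w(P):=P_0\alpha_w-\alpha-q_w^T(P_0p_w-p).$$
They satisfy $|H_w(P)|\le9|P|$. Expanding the definitions gives
$$H_{jw}(G_iP)=P_0\,h(i,j)+\delta(q_j-q_i)^Tp-\delta P_0\,q_w^T(p_j-p_i)+\delta^2H_w(P). \tag{10}$$

A *state* is a pair $\xi=(P,\tilde P)\in\Re^{2r+4}$ with $P_0=1$. Define
$$\xi_w:=(P_w,\tau_wP_w),\qquad T_i\xi:=\left(G_iP,\ G_i(\tau_iP+\beta\tilde P)\right),$$
$$R_t\xi:=tP-\tilde P,\qquad \phi_w(\xi):=H_w(R_{\tau_w}\xi).$$
The maps $T_i$, $R_t$, and $\phi_w$ are linear, and $T_i$ takes states to states. Moreover, $T_i\xi_w=\xi_{iw}$ and $R_{\tau_w}\xi_w=0$.

Finally, fix a finite set $\mathcal V$ of states with $|P|,|\tilde P|\le3$ whose convex hull contains all states with $|P|,|\tilde P|\le2$. Such a set exists by compactness. Its convex hull contains every $\xi_w$.

**PROPOSITION 5.1.** *For every $\xi\in\mathcal V$, every word $w$, and all letters $i\ne j$,*
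$$\phi_{jw}(T_j\xi)=\lambda\phi_w(\xi),\qquad \phi_{jw}(T_i\xi)\ge\lambda\phi_w(\xi)+\lambda.$$

*Proof.* For all letters $i$ and $j$,
$$R_{\tau_{jw}}T_i\xi=G_i\left[(\tau_j-\tau_i)P+\beta R_{\tau_w}\xi\right].$$
When $i=j$, the first assertion follows from (10).

Let $i\ne j$, and write the bracket as $(\tau_j-\tau_i)Y$. Since $|R_{\tau_w}\xi|\le6$ and $|\tau_j-\tau_i|\ge1/B=12\beta$, we have $|Y-P|\le\frac12$. Thus $\frac12\le Y_0\le\frac32$ and $|Y|\le4$. By (9), (10), and $\gamma=10\delta$,
$$\begin{aligned}
\mathrm{sign}(j-i)\,H_{jw}(G_iY)&\ge\tfrac12\gamma^2+\left(\tfrac12\gamma-4\delta\right)|q_j-q_i|_*+\left(\tfrac12\gamma-3\delta\right)|p_j-p_i|-36\delta^2\\
&\ge14\delta^2.
\end{aligned}$$
Hence $\phi_{jw}(T_i\xi)\ge14\delta^2/B=168\lambda$. On the other hand, $|\phi_w(\xi)|\le54$. ∎

The next proposition represents all $B^k$ words of length $k$ with $O(k)$ variables. Each position in the word gets its own probability distribution, and adjacent positions are linked only through mean states. Proposition 5.1 ensures that this weak link suffices.

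**PROPOSITION 5.2.** *If an $(r,B,\gamma)$-chain exists, then the conclusions of Theorem 3.2 hold for this $r$ and every*
$$0<\theta<\frac{\ln B}{\ln(1200B/\gamma^2)}. \tag{11}$$

*Proof.* Implied constants in this proof depend only on the chain and on $\mathcal V$.

*The program.* Fix $k\ge1$. Introduce variables $x_{l,i,\xi}\ge0$ for $1\le l\le k$, $0\le i<B$, and $\xi\in\mathcal V$, subject to
$$\sum_{i,\xi}x_{l,i,\xi}=1\qquad(l=1,\dots,k). \tag{12}$$
Define the states
$$\eta_l:=\sum_{i,\xi}x_{l,i,\xi}\,\xi,\qquad \zeta_l:=\sum_{i,\xi}x_{l,i,\xi}\,T_i\xi,\qquad \zeta_{k+1}:=\xi_\emptyset.$$
Let $M$ bound the absolute values of the coefficients of all the $H_w$ in standard coordinates. It then also bounds those of all the $\phi_w$. Write $R_t\zeta_1=(R^0,R^p,R^\alpha)$, and let $\|\cdot\|_1$ denote the sum of the absolute values of the coordinates. We minimize
$$F_t(x):=-R^\alpha+M\left(|R^0|+\|R^p\|_1+\sum_{l=1}^k\|\eta_l-\zeta_{l+1}\|_1\right).$$

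This function has the form $c_t^Tx+\|E_tx-f_t\|_1$, with $c_t,E_t,f_t$ affine in $t$. By (12), $R^0$ equals $t$ minus a fixed linear function of $x$, so we place this occurrence of $t$ in $f_t$. Then only the $r$ rows of $E_t$ that belong to $R^p$ depend on $t$. Writing (12) as $Zx=\mathbf 1$, we obtain the linear program
$$\min\left\{c_t^Tx+\mathbf 1^T(u^++u^-):\ Zx=\mathbf 1,\ \ E_tx-u^++u^-=f_t,\ \ x,u^+,u^-\ge0\right\}. \tag{13}$$
Let $\hat d_t$ be the corresponding diagonal instance. It has $m\le n=O(k)$, and the change in its constraint operator has rank at most $r$.

*Conditioning.* For $0\le t\le1$, all entries of $\hat d_t$ are $O(1)$, and each row and column of the constraint matrix has $O(1)$ nonzero entries. Only $O(1)$ entries depend on $t$. Hence
$$\|E_t\|=O(1),\qquad 1\le\|\hat d_t\|=O(\sqrt k),\qquad \|\hat d_1-\hat d_0\|=O(1).$$
We check the three hypotheses of Proposition 2.1.

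- For any right-hand side $(g,g')$, the equations in (13) are solved by $x=Z^Tg/(B|\mathcal V|)$, $u^+=0$, $u^-=g'-E_tx$. So the constraint operator has a right inverse of norm $O(1)$.
- Setting every $x_{l,i,\xi}=1/(B|\mathcal V|)$ extends to a feasible point whose entries $u^\pm$ lie between $1$ and $O(1)$.
- Give the multiplier $-1-\max_e|(c_t)_e|$ to each row of $Z$, and the multiplier $0$ to the other rows. Then all dual slacks are at least $1$.

Proposition 2.1 therefore applies with $1/\epsilon=O(1)$ and $R=O(\sqrt k)$, and
$$1/\rho(\hat d_t)=O(\sqrt k),\qquad \mathcal C(\hat d_t)=O(k). \tag{14}$$

*Nearly optimal solutions.* Fix a word $w=j_1\cdots j_k$ and let $t=\tau_w$. Let $w(l):=j_l\cdots j_k$, with $w(k+1)=\emptyset$.

At each level $l$, we can put all the mass on the letter $j_l$ and distribute it over $\mathcal V$ so that $\eta_l=\xi_{w(l+1)}$. Then $\zeta_l=\xi_{w(l)}$ for every $l$, and $F_t(x)=0$. So the optimal value is at most $0$.

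Conversely, let $x\ge0$ satisfy (12), and let
$$e_l:=\sum_{i\ne j_l}\sum_{\xi}x_{l,i,\xi}$$
be its mass on the wrong letters at level $l$. Averaging Proposition 5.1 with the weights $x_{l,i,\xi}$ gives
$$\begin{aligned}
\phi_{w(l)}(\zeta_l)&\ge\lambda\phi_{w(l+1)}(\eta_l)+\lambda e_l\\
&\ge\lambda\phi_{w(l+1)}(\zeta_{l+1})-\lambda M\|\eta_l-\zeta_{l+1}\|_1+\lambda e_l.
\end{aligned}$$
We iterate this inequality, using $\lambda\le1$ and $\phi_\emptyset(\xi_\emptyset)=0$, to obtain
$$\phi_w(\zeta_1)+M\sum_{l=1}^k\|\eta_l-\zeta_{l+1}\|_1\ge\sum_{l=1}^k\lambda^le_l.$$
The last coefficient of $H_w$ is $-1$, so $\phi_w(\zeta_1)\le-R^\alpha+M(|R^0|+\|R^p\|_1)$. Therefore
$$F_{\tau_w}(x)\ge\lambda^ke_k. \tag{15}$$

*Movement.* Given a small $\mu$, choose the largest $k$ for which $4n\mu\le\lambda^k$. As $\mu\to0$,
$$k=(1+o(1))\,\frac{\ln(1/\mu)}{\ln(1/\lambda)}. \tag{16}$$
For each word $w$ of length $k$, let $X^w\succ0$ be feasible for $P(\hat d_{\tau_w})$ and within $n\mu$ of the optimum. The central solution is one such choice. The diagonal of $X^w$ is feasible for (13) with cost at most $n\mu$, so (15) gives $e_k\le1/4$.

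Let $w'$ be the lexicographic successor of $w$. Its last letter differs from the last letter $j_k$ of $w$. Hence the sum of the $|\mathcal V|$ diagonal entries indexed by $(k,j_k,\xi)$ is at least $3/4$ in $X^w$ and at most $1/4$ in $X^{w'}$. These two matrices are therefore far apart, and
$$\|X^w-X^{w'}\|\ge\frac1{2\sqrt{|\mathcal V|}}.$$

By (14), we can cut $[0,1]$ into $O(\sqrt k)$ equal intervals, each of which gives an admissible segment after reparametrization. One of them contains at least $B^k/O(\sqrt k)$ consecutive times $\tau_w$. By (16), this number is at least $\mu^{-\ln B/\ln(1/\lambda)+o(1)}$, which exceeds $\mu^{-\theta}+1$ for small $\mu$. This proves property 2, including its extension to nearly optimal solutions. Property 1 follows from (14), (16), and the bounds on $n$ and $\|\hat d_t\|$. ∎

To exceed the exponent $1/2$ in (11), we need chains for which $B\gamma^2$ is large. For $r=1$ we obtain them by superimposing circular motions of decreasing radius and increasing frequency.

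**PROPOSITION 5.3.** *For every integer $\kappa\ge1$ there is a $(1,\ 150^\kappa,\ 10^{-\kappa}/4000)$-chain.*

*Proof.* For $l\ge0$, let
$$\epsilon_l:=10^{-l},\qquad u_l(t):=\epsilon_l\cos(150^lt),\qquad v_l(t):=\epsilon_l\sin(150^lt).$$
On $[0,1]$ define
$$p:=\sum_lu_l,\qquad q:=\sum_lv_l,\qquad \alpha(t):=t+\sum_{l<l'}v_l(t)u_{l'}(t)+\frac12\sum_lu_l(t)v_l(t).$$
The series converge absolutely, and all three functions are bounded by $2$ in absolute value. For $s\ne t$, put
$$\bar h(s,t):=\alpha(t)-\alpha(s)-q(t)\,(p(t)-p(s)).$$
Collecting terms gives
$$\begin{aligned}
\bar h(s,t)={}&(t-s)+\sum_l\frac{\epsilon_l^2}{2}\Big[\sin(150^l(t-s))+\sin(150^l(t+s))\big(1-\cos(150^l(t-s))\big)\Big]\\
&+\sum_{l<l'}\Big[u_{l'}(s)\big(v_l(t)-v_l(s)\big)-v_{l'}(t)\big(u_l(t)-u_l(s)\big)\Big].
\end{aligned}$$

Let $a_l:=150^l|t-s|$. Between times $s$ and $t$, the point $(u_l,v_l)$ is displaced by at most $\epsilon_l\min\{a_l,2\}$. Also $\sum_{l'>l}\epsilon_{l'}=\epsilon_l/9$. So the terms of the last sum with a given $l$ have total absolute value at most $(\sqrt2/9)\,\epsilon_l^2\min\{a_l,2\}$. Since $\sqrt2/9<0.16$ and $\epsilon_l^2a_l=1.5^l|t-s|$, we get
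$$\frac{\bar h(s,t)}{t-s}\ge1+\sum_{l\ge0}1.5^l\,\psi(a_l), \tag{17}$$
where
$$\psi(a):=\frac{\frac12(\sin a+\cos a-1)-0.16\min\{a,2\}}{a}.$$

We use three estimates, valid for all $a>0$:
$$\psi(a)\ge0.34-\frac a4-\frac{a^2}{12},\qquad \psi(a)\ge-\frac{1.53}{a},\qquad \psi(a)\ge-0.49. \tag{18}$$
The first follows from $\sin a\ge a-a^3/6$ and $\cos a\ge1-a^2/2$. The second follows from $\sin a+\cos a\ge-\sqrt2$. For the third there are three ranges.

- If $a\ge\pi$, it follows from the second estimate.
- If $a\le\pi/2$, then $\sin a+\cos a\ge1$, so $\psi(a)\ge-0.16$.
- If $\pi/2\le a\le\pi$, note that $\frac12(\sin a+\cos a-1)$ vanishes at $\pi/2$ and has derivative at least $-1/\sqrt2$. Hence $a\psi(a)\ge-(a-\pi/2)/\sqrt2-0.32\ge-0.49a$, where the last inequality is linear and holds at both endpoints.

Let $J\ge0$ be the least index with $a_J>1/5$. By (18), $\psi(a_l)\ge0.28$ for $l=J-1$ and $\psi(a_l)\ge0.33$ for $l\le J-2$, whenever these indices are nonnegative. Since $0.33\sum_{l<0}1.5^l<1$, the constant $1$ in (17) makes up for the missing negative indices:
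$$1+\sum_{0\le l<J}1.5^l\psi(a_l)\ge0.28\cdot1.5^{J-1}+0.33\sum_{l=-\infty}^{J-2}1.5^l\ge0.62\cdot1.5^J.$$
The term $l=J$ in (17) is at least $-0.49\cdot1.5^J$. For $l>J$ we have $a_l>150^{l-J}/5$, so these terms total at least
$$-7.65\cdot1.5^J\sum_{e\ge1}100^{-e}\ge-0.08\cdot1.5^J.$$
The right side of (17) is thus at least $0.05\cdot1.5^J$. As $|t-s|>150^{-J}/5$,
$$\mathrm{sign}(t-s)\,\bar h(s,t)\ge\epsilon_J^2/100. \tag{19}$$
Moreover, $|p(t)-p(s)|$ and $|q(t)-q(s)|$ are each at most
$$\sum_l\epsilon_l\min\{a_l,2\}\le2\epsilon_J\left(\tfrac{15}{14}+\tfrac{10}{9}\right)\le5\epsilon_J. \tag{20}$$

Now let $B=150^\kappa$ and $\gamma=\epsilon_\kappa/4000$, and put
$$p_i:=\tfrac12p(i/B),\qquad q_i:=\tfrac12q(i/B),\qquad \alpha_i:=\tfrac14\alpha(i/B).$$
For $s=i/B$ and $t=j/B$ with $i\ne j$, we have $a_\kappa\ge1$. So $J\le\kappa$ and $\gamma\le\epsilon_J/4000$. By (19), the left side of (9) is at least $\epsilon_J^2/400$. By (20), its right side is at most $\gamma^2+5\gamma\epsilon_J<\epsilon_J^2/400$. ∎

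**PROPOSITION 5.4.** *There is an absolute constant $c_1$ such that an $(r,\ 2^\kappa,\ 1/20)$-chain exists for all integers $\kappa\ge1$ and $r\ge c_1\kappa^3$.*

*Proof.* Identify $0\le i<2^\kappa$ with its binary expansion $i_1\cdots i_\kappa$. Take orthonormal vectors $e_w$ indexed by the nonempty binary words of length at most $\kappa$, and define
$$a_i:=\sum_{l=1}^\kappa e_{i_1\cdots i_l},\qquad a'_j:=\sum_{l=1}^\kappa(2j_l-1)\,e_{j_1\cdots j_{l-1}(1-j_l)}.$$
Both vectors have squared norm $\kappa$. Only the first position at which $i$ and $j$ differ contributes to their inner product. Hence $a_j'^Ta_i=\mathrm{sign}(j-i)$, with value $0$ when $i=j$.

We use the Johnson–Lindenstrauss lemma [8] in the following form. Given $N\ge2$ vectors in a Euclidean space and $0<\epsilon<1/2$, there is a linear map $\Phi$ into $\Re^r$ that preserves their squared norms to within a factor $1\pm\epsilon$, provided that $r$ is at least an absolute constant times $\epsilon^{-2}\ln N$.

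Apply the lemma to the vectors $a_i\pm a'_j$ with $\epsilon=1/(4\kappa)$. This is possible for $r\ge c_1\kappa^3$. By polarization,
$$\left|(\Phi a'_j)^T(\Phi a_i)-\mathrm{sign}(j-i)\right|\le\tfrac14\qquad\text{for all } i,j.$$
Put $p_i:=\frac12\Phi a_i$, $q_i:=\Phi a'_i$, and $\alpha_i:=0$. Then $|q_j^Tp_i|\le5/8$ for all $i,j$, and $\mathrm{sign}(j-i)\,h(i,j)\ge1/4$ for $i\ne j$.

Choose the norm
$$|p|:=\max\left\{\max_j|q_j^Tp|,\ \epsilon'\|p\|\right\},$$
with $\epsilon'>0$ so small that $|p_i|\le1$ for all $i$. By construction $|q_j|_*\le1$. With $\gamma=1/20$, the right side of (9) is at most $\gamma^2+4\gamma<1/4$. ∎

*Proof of Theorem 3.2.* In each case we exhibit a chain for which (11) holds, and then apply Proposition 5.2.

In case (i), the numbers $\alpha_i=i/B$ form a $(0,B,B^{-1/2})$-chain. The right side of (11) is $\ln B/\ln(1200B^2)$, which tends to $1/2$ as $B\to\infty$.

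In case (ii), use Proposition 5.3. The right side of (11) is
$$\frac{\kappa\ln150}{\kappa\ln15000+\ln(1200\cdot4000^2)},$$
which tends to $\ln150/\ln15000$ as $\kappa\to\infty$.

In case (iii), let $c_0:=38\,c_1^{1/3}$. The condition $0<\theta<1-c_0r^{-1/3}$ forces $r>c_1$. Use Proposition 5.4 with $\kappa:=\lfloor(r/c_1)^{1/3}\rfloor\ge\frac12(r/c_1)^{1/3}$. The right side of (11) is
$$\frac{\kappa}{\kappa+\log_2480000}\ge1-\frac{19}{\kappa}\ge1-c_0r^{-1/3}>\theta.\qquad∎$$
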